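# Provable Limits of the Low-Rank Bias Induced by Neural Collapse in $L^2$-Regularized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zangrando et al. showed that stationary weight matrices lie within $O(\mathrm{TCV}/\lambda)$ of rank $K$, where $\mathrm{TCV}$ is the total cluster variation of $K$ clusters and $\lambda$ is the weight decay. We study how much can be gained by allowing a larger rank, and obtain three results. First, the order $\mathrm{TCV}/\lambda$ is optimal at every rank below $2^{K-1}$, in every hidden layer of tanh networks of any depth. For two layers, the linear dependence on TCV is attained by the global minimizer, whose singular values we determine up to constants. Second, higher moments of the clusters do help. For odd $p\le K$, the least rank at which the error is controlled by the $(p+1)$-th moment lies between $(K/p)^p$ and $(28K/p)^p$. Third, once TCV falls below a positive threshold, bounded stationary tanh layers have rank at most $2^{K^2+O(K\log K)}$, with no error term. Approximate collapse thus forces exact low rank, but that rank can be exponential in $K$.

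## 1 Introduction

Networks trained with weight decay often have weight matrices of small numerical rank. Existing explanations involve the batch size (Galanti et al., 2022), the vanishing of all mini-batch gradients (Chen et al., 2024), or the stable rank of homogeneous networks (Kuzborskij & Abbasi-Yadkori, 2025).

Another explanation comes from neural collapse, the concentration of features around their class means (Papyan et al., 2020). Zangrando et al. (2024, Theorem 3.5) proved that every stationary point of a smooth regularized network satisfies
$$
\operatorname{dist}_K(W_l)\le \frac{M_{l,j}}{\lambda}\,\mathrm{TCV}_{K,j},\qquad j<l. \tag{1}
$$
Here $\operatorname{dist}_r$ is the Frobenius distance to the matrices of rank at most $r$, and $M_{l,j}$ bounds certain third derivatives of the loss. Their argument includes the input layer $j=0$.

Estimate (1) comes from a second-order Taylor expansion at the cluster centroids. One might therefore hope that rank $K^2$, or some other polynomial in $K$, gives an error $o(\mathrm{TCV})$. We show that it does not, and identify what a larger rank does give.

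### 1.1 Main Contributions

- In Section 3 we show that (1) remains sharp, in both TCV and $\lambda$, when $\operatorname{dist}_K$ is replaced by $\operatorname{dist}_r$ for any $r<2^{K-1}$ (Theorem 3.1). For two-layer global minimizers on data with orthonormal class means, $2^{K-1}$ is the exact threshold (Theorem 3.3 and Proposition 3.4).
- In Section 4.1 we extend (1) to every order and determine the required rank up to a factor $28^p$ (Theorem 4.1 and Corollary 4.2).
- In Section 4.2 we prove that a small positive TCV forces a rank bound depending only on $K$ (Theorem 4.3).

We know of no earlier lower bound for (1). The closest result to Theorem 4.3 is by Tansley & Cartis (2026, Proposition 3.4). They bound the number of distinct neurons in terms of the sample size and the input dimension, assuming nondegeneracy. Our bound requires clustered features and bounded norms, but it needs no nondegeneracy and depends on neither quantity. For homogeneous networks, Jacot et al. (2022) show that a width quadratic in the sample size suffices.

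Several of our tools are borrowed. The optimality certificate is the one used for convex neural networks (Bach, 2017), and the symmetry reduction is that of Palais (1979). Spectra grouped by powers of a small parameter are known for kernel matrices (Barthelmé & Usevich, 2021). Theorem 4.3 combines a Lyapunov–Schmidt reduction with theorems of Ax, Khovanskii and Gabrielov.

Section 2 fixes notation, Sections 3 and 4 present the lower and upper bounds, and the appendices contain complete proofs.

## 2 Setting and Preliminaries

Consider a network $z^0=x$, $z^l=\sigma_l(W_lz^{l-1}+b_l)$, $f(x)=z^L$, with or without biases, and the objective
$$
\mathcal L(\Theta)=\mathbb E_i\,\ell(f(x_i),y_i)+\tfrac\lambda2\|\Theta\|^2,\qquad\lambda>0 .
$$
Here $\mathbb E_i$ averages over a finite dataset. The factor $\frac12$ only rescales the $\lambda$ of Zangrando et al. We write $s_r(W)$ for the $r$-th largest singular value.

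**Definition 2.1 (Cluster variation of order $q$).** Let $\mathrm{TCV}^{(q)}_{K,l}$ be the minimum of
$$\mathbb E_i\|(z_i^l,y_i)-(\bar z^l_{k(i)},\bar y_{k(i)})\|^q$$
over partitions of the samples into at most $K$ clusters. Here $k(i)$ is the cluster of sample $i$, and bars denote centroids. The quantity in (1) is $\mathrm{TCV}_{K,l}=\mathrm{TCV}^{(2)}_{K,l}$.

Fix a hidden layer $l<L$ and put $\sigma=\sigma_l$. Let $z_i=z_i^{l-1}$, with a $1$ appended if there are biases. Let $\delta_i$ be minus the gradient of the $i$-th loss with respect to the pre-activation of layer $l+1$.

A *neuron* is a pair $\theta=(w,v)$, where $w$ is a row of $(W_l,b_l)$ and $v$ is the matching column of $W_{l+1}$. Set
$$
\Lambda_i\theta=(w\cdot z_i,\ v\cdot\delta_i),\qquad \psi(\alpha,\beta)=\beta\sigma(\alpha),\qquad
\Psi(\theta)=\tfrac\lambda2\|\theta\|^2-\mathbb E_i\,\psi(\Lambda_i\theta).
$$
By the chain rule, every neuron of a stationary network is a critical point of the *potential* $\Psi$:
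$$
\lambda\theta=\mathbb E_i\,\Lambda_i^\top\nabla\psi(\Lambda_i\theta). \tag{2}
$$

**Definition 2.2 (Regular layer).** Layer $l$ is *$B$-regular*, with $B\ge1$, if the Frobenius norms of $(W_l,b_l)$ and $W_{l+1}$ and the norms of all $z_i,\delta_i$ are at most $B$, and
$$\|\delta_i-\delta_{i'}\|\le B\|(z_i,y_i)-(z_{i'},y_{i'})\|\quad\text{for all } i,i'.$$

The constant $B$ plays the role of $M_{l,j}$ in (1). For a fixed smooth architecture and loss, both stay bounded whenever the parameters and data do.

## 3 Near-Collapsed Data with Exponentially Large Rank

In this section networks have tanh hidden layers, a linear output layer and no biases. The loss is $\frac12\|f-y\|^2$ and labels are one-hot. Throughout, $K\ge3$ and $d=2^{K-1}$.

### 3.1 Sharpness of the Rank–TCV Bound

**Theorem 3.1 (No improvement below rank $2^{K-1}$).** Let $L\ge2$ and let all hidden widths equal $d$. There are $c,\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$ there is a sequence of $K$-class datasets and stationary points along which $\max_j\mathrm{TCV}_{K,j}\to0$ and
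$$
s_d(W_l)>\frac c\lambda\,\max_j\mathrm{TCV}_{K,j},\qquad l=1,\dots,L-1 .
$$
The data and parameters are bounded in terms of $K$ and $L$ only.

*Proof (sketch).* Index the hidden units by sign vectors in $\{\pm1\}^K$, up to a global sign. Add a fraction $\eta$ of symmetric outliers to collapsed data. The weight matrices are diagonal in the Walsh basis, and the outliers make every diagonal entry at least of order $\eta/\lambda$. See Appendix B.1. $\square$

Since $\operatorname{dist}_r(W_l)\ge s_d(W_l)$ for $r<d$, estimate (1) has the optimal order at all ranks $K\le r<d$.

### 3.2 The Spectrum of Global Minimizers

Let $H=\{\pm1\}^K$, $H_k=\{h\in H:h_k=1\}$ and $\chi_A(h)=\prod_{k\in A}h_k$. Index the coordinates of $\mathbb R^d$ by the subsets $A\subseteq\{1,\dots,K\}$ of odd size, and put $\chi(h)=(\chi_A(h))_A$. We write $e_k$ both for the coordinate vector of $\{k\}$ and for the $k$-th label.

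**Definition 3.2 (Simplex data).** For $\varepsilon>0$ and rational $\eta\in(0,1]$, the dataset $\mathcal X(\varepsilon,\eta)$ has $K$ classes of equal size. A fraction $1-\eta$ of class $k$ lies at $e_k$. The rest is spread evenly over
$$
x_{k,h}=e_k+\varepsilon(\chi(h)-e_k),\qquad h\in H_k .
$$

These points form a regular simplex centered at $e_k$, and $\mathrm{TCV}_{K,0}\le(d-1)\eta\varepsilon^2$.

**Theorem 3.3 (A staircase at the global minimum).** Let $L=2$ and let the width $n$ be a multiple of $d$. For all but finitely many $\lambda\in(0,1/K)$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and every $\eta$.

The global minimizer on $\mathcal X(\varepsilon,\eta)$ is unique up to permutations and sign changes of the neurons. Its matrix $W_1$ has $K$ singular values of order $1$ and, for each odd $p$ with $3\le p\le K$,
$$
\binom Kp\ \text{singular values of order }\ \eta\,\varepsilon^p .
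$$
The implied upper and lower constants depend only on $K,n,\lambda$.

*Proof (sketch).* We continue a symmetric minimizer from $\varepsilon=0$. A Walsh character of degree $p\ge3$ first enters $W_1$ at order $\varepsilon^p$, with an explicit coefficient. Symmetry keeps all neurons at the minimum of $\Psi$, which certifies global optimality. See Appendix B.3. $\square$

Fixing $\varepsilon$ and letting $\eta\to0$ gives $\operatorname{dist}_{d-1}(W_1)\ge c\,\mathrm{TCV}_{K,0}$ at the global minimum. At rank $d$ the error vanishes, for any shape of the clusters and in any input dimension.

**Proposition 3.4 (The threshold is exact).** Let $L=2$, let $n$ be a multiple of $d$, and let $\lambda\in(0,1/K)$. Fix a ball about the origin of $\mathbb R^{n_0}$. There is $\tau>0$ with the following property. On any balanced $K$-class dataset in this ball with orthonormal class means and within-class variance at most $\tau$, every global minimizer has $\operatorname{rank}W_1\le d$.

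At local minimizers the staircase needs no symmetry. In particular, it occurs almost surely for Gaussian mixtures, the model on which Zangrando et al. test (1).

**Corollary 3.5 (The staircase is generic).** Take $n,\lambda$ as in Theorem 3.3. Let each class contain $m\ge d$ points $x_i=e_{k(i)}+\varepsilon\xi_i$ in $\mathbb R^{n_0}$, with $n_0\ge d$. For almost every $(\xi_i)$ and all small $\varepsilon>0$, some strict local minimizer has the spectrum of Theorem 3.3 with $\eta=1$. The constants now also depend on $(\xi_i)$.

These two statements are proved in Appendices B.2 and B.4.

## 4 Trading Rank for Accuracy

We return to arbitrary depth, widths, loss and labels, with or without biases.

### 4.1 Higher-Order Cluster Variation

The second moment does not distinguish tight clusters from collapsed clusters with a few outliers. Higher moments do, and they give a hierarchy of estimates.

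**Theorem 4.1 (Rank–TCV bounds of every order).** Let $p\ge1$ and $\sigma_l\in C^{p+1}$. At a stationary point where layer $l$ is $B$-regular,
$$
\operatorname{dist}_r(W_l)+\operatorname{dist}_r(W_{l+1})\le C\,\mathrm{TCV}^{(p+1)}_{K,l-1},\qquad r=\big\lfloor\big(2e(1+4K/p)\big)^p\big\rfloor .
$$
The constant $C$ depends only on $p,\lambda,B,\sigma_l$.

*Proof (sketch).* Iterating (2) writes each neuron, up to the stated error, as a combination of fixed vectors. The coefficients are monomials in quantities evaluated at the centroids, and we count these monomials. See Appendix C.1. $\square$

Let $r_p(K)$ be the least $r$ such that, for all $\lambda$ and $B$, some $C$ gives $\operatorname{dist}_r(W_l)\le C\,\mathrm{TCV}^{(p+1)}_{K,l-1}$ for every $B$-regular tanh layer of a stationary network.

**Corollary 4.2 (The rank needed for each order).** For $K\ge3$ and odd $p\le K$,
$$
(K/p)^p\le r_p(K)\le(28K/p)^p .
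$$

*Proof.* The upper bound follows from Theorem 4.1 and $10e<28$. On $\mathcal X(\varepsilon,1)$ we have $\mathrm{TCV}^{(p+1)}_{K,0}=O(\varepsilon^{p+1})$. The minimizers of Theorem 3.3 are bounded as $\varepsilon\to0$, and they have at least $\binom Kp\ge(K/p)^p$ singular values above $c\varepsilon^p$. $\square$

### 4.2 Approximate Collapse Yields Exact Low Rank

**Theorem 4.3 (Exact low rank at positive TCV).** There is a function $R(K)=2^{K^2+O(K\log K)}$ with the following property. For all $K,\lambda,B$ there is $\tau>0$ such that, at any stationary point, a $B$-regular tanh layer $l$ with $\mathrm{TCV}_{K,l-1}\le\tau$ has at most $R(K)$ distinct neurons. In particular,
$$
\operatorname{rank}W_l\le R(K),\qquad\operatorname{rank}W_{l+1}\le R(K).
$$

*Proof (sketch).* Equation (2) reduces to $2K$ holomorphic equations in $2K$ unknowns. At $\mathrm{TCV}=0$, Ax's theorem shows that all solutions are isolated over $\mathbb C$. Their number and multiplicities are bounded in terms of $K$, and Rouché's theorem transfers the count to small TCV. See Appendix C.2. $\square$

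Neither $R$ nor $\tau$ depends on the widths, the depth or the sample size. By Theorem 3.1, no function smaller than $2^{K-1}$ can replace $R(K)$.

## 5 Conclusions

For tanh networks, the worst-case distance to rank $r$ as $\mathrm{TCV}\to0$ has order $\mathrm{TCV}/\lambda$ for $K\le r<2^{K-1}$, and it is zero for $r\ge R(K)$. At polynomial rank, a better order requires more information than TCV, and Corollary 4.2 quantifies what higher moments provide.

We have not closed the gap between $2^{K-1}$ and $R(K)$ for general stationary points. The threshold $\tau$ is not explicit, and the constants in the lower bounds depend on $K$ and may be very small. Global optimality is proved only for two layers.

## A Useful Results

**Fact A.1 (Ax, 1971).** Let $m\ge1$ and let $y_1,\dots,y_m\in t\,\mathbb C[[t]]$ be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

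**Fact A.2 (Khovanskii, 1991; Gabrielov, 1995; see Gabrielov & Vorobjov, 2004).** Consider $2K$ equations, each a real polynomial of degree at most $3$ in $\alpha_k,\beta_k,\tanh\alpha_k$ for $k\le K$. Their zero set in $\mathbb R^{2K}$ has at most
$$\nu(K)=2^{K(K-1)/2}(C_0K)^K$$
connected components, where $C_0$ is absolute. Every zero that is isolated in $\mathbb C^{2K}$ has multiplicity at most $\nu(K)$. These are the standard bounds for a Pfaffian chain of order $K$ and degree $2$.

**Fact A.3 (Rouché's theorem; Aizenberg & Yuzhakov, 1983).** Let $F_0,F$ be holomorphic maps to $\mathbb C^m$, defined near a closed ball in $\mathbb C^m$. Suppose that the center is the only zero of $F_0$ in the ball and has multiplicity $\mu$. If $\|F-F_0\|<\|F_0\|$ on the boundary, then $F$ has at most $\mu$ zeros in the ball.

We also use that $\tanh^{(p)}(0)\ne0$ for every odd $p$.

## B Proofs of the Lower Bounds

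The group $H$ acts on inputs by $(h\cdot x)_A=\chi_A(h)x_A$ and on outputs by $(h\cdot y)_k=h_ky_k$. Our networks are odd, so the samples $(x,y)$ and $(-x,-y)$ have the same loss. Up to this identification, $H$ preserves $\mathcal X(\varepsilon,\eta)$ and the dataset of B.1.

The $\chi_A$ with $|A|$ odd form a basis of the odd functions on $H$. The Walsh coefficients of an odd function $F$ satisfy, for any $k$,
$$
\widehat F(A)=\mathbb E_{g\in H}[\chi_AF]=\mathbb E_{g\in H_k}[\chi_{A\setminus\{k\}}F].
$$

### B.1 Proof of Theorem 3.1

Take equal classes. Put a rational fraction $1-\eta$ of class $k$ at $e_k$, and spread the rest evenly over the outliers $t\chi(h)$, $h\in H_k$. The constant $t>0$ is chosen below.

**Symmetry reduction.** Identify each hidden layer with the odd functions on $H$, with one unit for each $g\in H_1$. The group $H$ acts on these functions by translation. This action is by signed permutations, so it commutes with $\tanh$. Hence $\mathcal L$ is invariant under the orthogonal action $W_l\mapsto hW_lh^{-1}$. The gradient at a fixed point of this action is itself fixed. A minimizer of $\mathcal L$ over the fixed subspace is therefore stationary in the full space.

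In the fixed subspace, $W_l$ is diagonal in the orthonormal bases $(e_A)$ and $(\chi_A/\sqrt d)$. Call its entries $c^l_A$. For $l=L$ only singletons $A$ occur. Write $c_k=(c^l_{\{k\}})_{l\le L}$. Then $f(e_k)=F(c_k)e_k$, where
$$
F(c)=\sqrt d\,c^L\sigma\big(c^{L-1}\cdots\sigma(c^1/\sqrt d)\big).
$$
With $\mathbf 1$ the all-ones vector, the restricted objective is
$$
\mathcal L=\frac{1-\eta}{2K}\sum_k(F(c_k)-1)^2+\eta\,\mathcal L_{\rm out}+\frac\lambda2\|c\|^2,\qquad
\mathcal L_{\rm out}=\frac1{2K}\sum_k\|f(t\mathbf 1)-e_k\|^2 .
$$

Fix $c^\circ$ with $F(c^\circ)=1$ and put $\lambda_0=1/(4K\|c^\circ\|^2)$. For $\eta=0$ and $\lambda\le\lambda_0$, comparison with $c^\circ$ places all minimizers in the compact set
$$
\mathcal M=\{c:\ c^l_A=0\text{ for }|A|\ge3,\quad \|c_k\|\le\|c^\circ\|\text{ and }F(c_k)\ge\tfrac12\text{ for all }k\}.
$$
On $\mathcal M$ each product $c_k^1\cdots c_k^L$ is positive, and its factors are bounded away from zero.

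**The outliers act on every character.** Fix $l<L$ and $|A|=p\ge3$. At a point of $\mathcal M$ and the input $t\mathbf 1$, the pre-activation of layer $l$ has the form $g\mapsto\alpha\cdot g$. Minus the gradient of $\mathcal L_{\rm out}$ with respect to it has the form $G(g)=(\beta\cdot g)\,\sigma'(\alpha\cdot g)$. Uniformly on $\mathcal M$,
$$
\alpha_k=\frac{t}{\sqrt d}\,c_k^1\cdots c_k^l+O(t^3),\qquad
\beta_k=\frac1{K\sqrt d}\,c_k^{l+1}\cdots c_k^L+O(t).
$$
Taylor expansion at zero gives
$$
\widehat{z^l}(A)=\sigma^{(p)}(0)\prod_{k\in A}\alpha_k+O(t^{p+1}),\qquad
\widehat G(A)=\sigma^{(p)}(0)\Big(\prod_{k\in A}\alpha_k\Big)\sum_{k\in A}\frac{\beta_k}{\alpha_k}+O(t^p).
$$
All ratios $\beta_k/\alpha_k$ are positive and of order $1/t$. We can thus fix $t$ so that both coefficients are nonzero on $\mathcal M$, for all $l$ and $A$.

Up to a positive constant, $-\partial\mathcal L_{\rm out}/\partial c_A^l$ equals $\widehat G(A)\,\widehat{z^{l-1}}(A)$, where the last factor is $t$ if $l=1$. Hence, on a bounded neighborhood of $\mathcal M$,
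$$
|\partial\mathcal L_{\rm out}/\partial c^l_A|\ge c_*,\qquad |c_k^l|\ge c_*,
$$
with $c_*>0$ independent of $\lambda$.

For fixed $\lambda\le\lambda_0$ and small $\eta\le\lambda$, the restricted minimizers lie in this neighborhood. They satisfy $\lambda c_A^l=-\eta\,\partial\mathcal L_{\rm out}/\partial c^l_A$ for $|A|\ge3$. Therefore $s_d(W_l)\ge c_*\eta/\lambda$.

Finally, the features are bounded, and all but a fraction $\eta$ of each class coincide. So $\mathrm{TCV}_{K,j}\le C\eta$ for all $j$, with $C=C(K,L)$. Let $\eta\to0$. $\square$

### B.2 The Collapsed Problem and Proof of Proposition 3.4

For the rest of Appendix B, $L=2$ and $\delta_i=y_i-f(x_i)$. Let $\Theta^*$ be a network with output $f^*$ and potential $\Psi$. Expanding the square shows that, for every $\Theta$,
$$
\mathcal L(\Theta)-\mathcal L(\Theta^*)=\tfrac12\mathbb E_i\|f(x_i)-f^*(x_i)\|^2+\sum_{j=1}^n\big(\Psi(\theta_j)-\Psi(\theta_j^*)\big). \tag{3}
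$$

Put $\gamma(s)=\sqrt{s/(\sigma(s)\sigma'(s))}$. This function is even and analytic, with $\gamma(0)=1$ and $\gamma'>0$ on $(0,\infty)$. Define $a,b,\rho>0$ by
$$
K\lambda=\gamma(a)^{-1}-n\sigma(a)^2,\qquad b=\gamma(a)\sigma(a),\qquad \rho=1-nb\,\sigma(a)=K\lambda\gamma(a).
$$
The map $\lambda\mapsto a$ is a bijection from $(0,1/K)$ onto a bounded interval $(0,a_{\max})$.

For $g\in H$, let $\theta_0(g)=(a\sum_kg_ke_k,\ bg)$. Let $\Theta_0$ consist of $n/d$ copies of $\theta_0(g)$ for each $g\in H_1$. On the collapsed data $x_i=e_{k(i)}$, its residuals are $\rho e_k$. Its potential is
$$
\Psi_0=\frac\lambda2\Big(\|w^\perp\|^2+\sum_k\big[(v_k-\gamma(a)\sigma(w_k))^2+w_k^2-\gamma(a)^2\sigma(w_k)^2\big]\Big),
$$
where $w^\perp$ is the part of $w$ orthogonal to $e_1,\dots,e_K$.

The derivative of $s^2-\gamma(a)^2\sigma(s)^2$ is $2\sigma(s)\sigma'(s)(\gamma(s)^2-\gamma(a)^2)$. So the minimizers of $\Psi_0$ are exactly the $\theta_0(g)$, and each has a positive definite Hessian. We draw two consequences.

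**(i)** By (3), $\Theta_0$ is a global minimizer of the collapsed problem, with positive definite Hessian. Every global minimizer has the same outputs on the data, and all its neurons are among the $\theta_0(g)$.

**(ii)** For bounded inputs and residuals, $\Psi$ is coercive, and (2) confines its critical points to a fixed ball. There are therefore disjoint balls $U_g=-U_{-g}$ around the $\theta_0(g)$ with the following property. If $\Psi$ is close enough to $\Psi_0$ in $C^2_{\rm loc}$, it has exactly one critical point in each $U_g$, and all its minimizers are among these points.

*Proof of Proposition 3.4.* Suppose there are counterexamples whose within-class variance tends to zero. Rotate their class means to $e_1,\dots,e_K$. The objectives converge locally uniformly to the collapsed objective, and their minimizers satisfy $\lambda\|\Theta\|^2\le1$. A subsequence thus converges to a minimizer of the collapsed problem.

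By (i), the potentials converge to $\Psi_0$ in $C^2_{\rm loc}$, and eventually all neurons lie in $\bigcup_gU_g$. By (ii) and the evenness of $\Psi$, the neurons take at most $d$ values up to sign. Hence $\operatorname{rank}W_1\le d$, a contradiction. $\square$

### B.3 Proof of Theorem 3.3

First consider any data $x_i=e_{k(i)}+\varepsilon\xi_i$, with sample weights summing to $1/K$ in each class. By (i) and the implicit function theorem, there is a unique stationary point $\Theta(\varepsilon)$ near $\Theta_0$ for small $|\varepsilon|$. It is a strict local minimizer, and it is analytic jointly in $\varepsilon$, $\xi$ and the weights. All expansions below are therefore uniform when $\xi$ and the weights range over compact sets.

By uniqueness, equal neurons of $\Theta_0$ remain equal. Let $\theta(g)=(w(g),v(g))$ be the continuation of $\theta_0(g)$, extended to an odd function on $H$. Put $J_i(g)=\nabla\psi(\Lambda_i\theta(g))$, which is also odd.

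Let $\mathcal A_k$ be the algebra of series $\sum_m\varepsilon^mF^{[m]}$ in which $F^{[m]}:H_k\to\mathbb R$ has degree at most $m$ in the variables $(g_j)_{j\ne k}$.

**Lemma B.1 (Each degree costs a power of $\varepsilon$).** For $i$ in class $k$, the components of $\theta_k=(w_k,v_k)$, of $\Lambda_i\theta$ and of $J_i$ belong to $\mathcal A_k$. Consequently,
$$
\widehat w(A)=O(\varepsilon^{|A|-1}),\qquad \widehat{w^\perp}(A)=O(\varepsilon^{|A|}). \tag{4}
$$

*Proof.* Let $S=\operatorname{diag}(1,\rho)$. By (2), each coordinate of $\theta$ is a linear combination of the components of the $J_i$. The coefficients are analytic in $\varepsilon$ and independent of $g$. Since $\delta_i=\rho e_k+O(\varepsilon)$ in class $k$,
$$
\Lambda_i\theta=S\theta_k+\varepsilon(\cdots),\qquad
\lambda\theta_k=K^{-1}S\,\mathbb E_{i\in\text{class }k}J_i+\varepsilon(\cdots),
$$
where each $(\cdots)$ is such a combination.

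We prove the degree bounds by induction on the order $m$, for all classes at once. At order zero, all three quantities are constant on $H_k$.

Assume the bounds below order $m$. An odd function of degree at most $m-1$ on one $H_{k'}$ has degree at most $m$ on $H$, and hence on every $H_k$. The terms $\varepsilon(\cdots)$ thus have degree at most $m$ at order $m$. The same holds for the products of lower-order coefficients in the Taylor expansion of $\nabla\psi(\Lambda_i\theta)$. Modulo functions of degree at most $m$ on $H_k$, we obtain
$$
(\Lambda_i\theta)^{[m]}\equiv S\theta_k^{[m]},\qquad
J_i^{[m]}\equiv\nabla^2\psi(a,\rho b)\,S\theta_k^{[m]},
$$
and so
$$
\big(\lambda I-K^{-1}S\,\nabla^2\psi(a,\rho b)\,S\big)\theta_k^{[m]}\equiv0 .
$$
This matrix is a diagonal block of the Hessian of $\Psi_0$, so it is invertible. This completes the induction.

It follows that $\widehat J_i(A)=O(\varepsilon^{|A\setminus\{k(i)\}|})$. Equation (2) and $x_i^\perp=O(\varepsilon)$ give (4). $\square$

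We now take the data $\mathcal X(\varepsilon,\eta)$. All estimates are uniform in $\eta\in[0,1]$.

**Step 1: symmetry.** The action of $H$ on neurons preserves $\mathcal L$. It also preserves $\Theta_0$, up to permutations and signs. Local uniqueness gives $\theta(hg)=h\cdot\theta(g)$. Hence
$$
w(g)=(c_A\chi_A(g))_A,\qquad v(g)=(c'_kg_k)_k,\qquad f(h\cdot x)=h\cdot f(x).
$$
Here $c_{\{k\}}=a+O(\varepsilon)$ and $c'_k=b+O(\varepsilon)$. By (4), $c_A=O(\varepsilon^{|A|})$ for $|A|\ge3$. The columns of $W_1$ are orthogonal, so its singular values are $\sqrt n\,|c_A|$.

**Step 2: the leading coefficients.** Let $x^k$ be $x_{k,h}$ for $h=(1,\dots,1)$, and let $\delta^k$ be its residual. For $|A|=p\ge3$, equation (2) and equivariance give
$$
\lambda c_A=\frac{\eta\varepsilon}K\sum_k\widehat G_k(A),\qquad G_k(g)=(v(g)\cdot\delta^k)\,\sigma'(w(g)\cdot x^k).
$$
By Lemma B.1, the terms with $k\notin A$ are $O(\varepsilon^p)$.

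For $k\in A$, we compute in $\mathcal A_k$ modulo the ideal $\varepsilon\mathcal A_k$. This does not affect the coefficient of $\varepsilon^q\chi_{A'}$ when $k\notin A'$ and $|A'|=q$. Put $u=\varepsilon\sum_{j\ne k}g_j$. In an analytic function $\phi(u)$, that coefficient is $\phi^{(q)}(0)$.

Step 1 gives $w(g)\cdot x^k\equiv a+au$. For $j\neq k$, it follows that
$$
f_j(x^k)=nc'_j\,\mathbb E_{g\in H_k}\big[g_j\,\sigma(w(g)\cdot x^k)\big]=nab\,\sigma'(a)\,\varepsilon+O(\varepsilon^2).
$$
Therefore
$$G_k\equiv\big(b\rho-nab^2\sigma'(a)\,u\big)\,\sigma'(a+au).$$
Taking $q=p-1$ and summing over $k\in A$ gives $c_A=\eta\varepsilon^p(\kappa_p+O(\varepsilon))$, where
$$
\kappa_p=\frac{p\,b\,a^{p-1}}{K\lambda}\Big[\rho\,\sigma^{(p)}(a)-(p-1)\,nb\,\sigma'(a)\,\sigma^{(p-1)}(a)\Big].
$$

The bracket is an analytic function of $a$ on $[0,a_{\max}]$. At $a=0$ it equals $\sigma^{(p)}(0)\ne0$, so it has finitely many zeros. We exclude the corresponding values of $\lambda$. We also exclude the finitely many $\lambda$ with $\sigma^{(q)}(a)=0$ for some $q<K$. For the remaining $\lambda$, the network $\Theta(\varepsilon)$ has the stated spectrum.

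**Step 3: global optimality.** The potential $\Psi$ of $\Theta(\varepsilon)$ is $H$-invariant and tends to $\Psi_0$ in $C^2_{\rm loc}$. Its critical points $\theta(g)\in U_g$ all have the same value. By (ii), they are exactly its minimizers. By (3), $\Theta(\varepsilon)$ is a global minimizer.

**Step 4: uniqueness.** By (3), any global minimizer has the same outputs on the data and uses only the neurons $\theta(g)$. For $g\in H_1$, let $\mu(g)$ count its neurons equal to $\pm\theta(g)$. Its first output at $x_{1,h}$ is
$$
c'_1\sum_{g\in H_1}\mu(g)\,T(gh),\qquad T(g)=\sigma(w(g)\cdot x^1)\equiv\sigma(a+au).
$$
The Walsh coefficients of $T$ on $H_1$ are $\varepsilon^q(a^q\sigma^{(q)}(a)+O(\varepsilon))$ with $0\le q<K$. None vanishes, so convolution with $T$ is injective. Hence $\mu(g)=n/d$ for every $g$. $\square$

### B.4 Proof of Corollary 3.5

Use the local minimizer $\Theta(\varepsilon)$ from B.3. Let $\widehat W$ have rows $\widehat w(A)$, so that $W_1^\top W_1=n\widehat W^\top\widehat W$. Split its rows into singletons and the rest, and split its columns into the first $K$ and the rest.

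Put $\Delta=\operatorname{diag}(\varepsilon^{|A|})_{|A|\ge3}$. By (4),
$$
\widehat W=\begin{pmatrix}Q_{11}&\varepsilon Q_{12}\\ \varepsilon^{-1}\Delta Q_{21}&\Delta Q_{22}\end{pmatrix},
$$
where $Q(\varepsilon,\xi)$ is analytic and $Q_{11}(0,\xi)=aI$.

For simplex data with $\eta=d/m$, padded with zero coordinates, Step 2 shows that $Q(0,\xi)$ has rank $d$. By analyticity in $\xi$, it has rank $d$ for almost every $\xi$.

Block elimination turns $\widehat W$ into
$$\operatorname{diag}\big(Q_{11},\ \Delta(Q_{22}-Q_{21}Q_{11}^{-1}Q_{12})\big),$$
using left and right factors that tend to the identity as $\varepsilon\to0$. The Schur complement has full row rank at $\varepsilon=0$. The singular values are therefore comparable to those of $\operatorname{diag}(I_K,\Delta)$. $\square$

## C Proofs of the Upper Bounds

Take a partition attaining $\mathrm{TCV}^{(q)}_{K,l-1}$. Let $\pi_k$ be the proportion of cluster $k$, and let $\bar\Lambda_k$ be the mean of $\Lambda_i$ over it. Both are zero for empty clusters. The deviations $D_i=\Lambda_i-\bar\Lambda_{k(i)}$ have mean zero in each cluster.

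By regularity, $\|\delta_i-\bar\delta_{k(i)}\|$ is at most $B$ times the mean distance from $(z_i,y_i)$ to the points of its cluster. The triangle and Jensen inequalities give
$$
\big(\mathbb E_i\|D_i\|_{\rm op}^q\big)^{1/q}\le(1+2B)\big(\mathrm{TCV}^{(q)}_{K,l-1}\big)^{1/q}. \tag{5}
$$
For a neuron $\theta$, write $\omega_k=(\alpha_k,\beta_k)=\bar\Lambda_k\theta$. Both $\omega_k$ and $\Lambda_i\theta$ lie in $[-B^2,B^2]^2$.

### C.1 Proof of Theorem 4.1

Take $q=p+1$ and put $\varepsilon=(\mathrm{TCV}^{(p+1)}_{K,l-1})^{1/(p+1)}$. We may assume $\varepsilon\le1$, since both distances are at most $B$.

**Expansion.** Let $P$ be the orthogonal projection onto the span of the rows of all $\bar\Lambda_k$. By (2),
$$
\theta=P\theta+\lambda^{-1}(I-P)\,\mathbb E_i\,D_i^\top\nabla\psi(\omega_{k(i)}+D_i\theta).
$$
Expand $\nabla\psi$ at $\omega_{k(i)}$. The constant term averages to zero, so
$$
\theta=P\theta+\sum_{j=1}^{p-1}T_j(\theta,\dots,\theta)+O(\varepsilon^{p+1}\|\theta\|), \tag{6}
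$$
where
$$
T_j(\zeta_1,\dots,\zeta_j)=\frac{I-P}{\lambda\,j!}\,\mathbb E_i\,D_i^\top\nabla^{j+1}\psi(\omega_{k(i)})[D_i\zeta_1,\dots,D_i\zeta_j].
$$
By (5) and Hölder's inequality, $\|T_j\|\le C\varepsilon^{j+1}$.

Define $\theta^{(0)}=P\theta$ and $\theta^{(1)}=0$. For $2\le s\le p$, define
$$
\theta^{(s)}=\sum_{j=1}^{s-1}\ \sum_{s_1+\dots+s_j=s-j-1}T_j(\theta^{(s_1)},\dots,\theta^{(s_j)}).
$$
By induction, $\|\theta^{(s)}\|\le C\varepsilon^s\|\theta\|$. We claim that
$$
\Big\|\theta-\sum_{s\le m}\theta^{(s)}\Big\|\le C\varepsilon^{m+1}\|\theta\|,\qquad m\le p. \tag{7}
$$
For $m\le1$ this follows from (6). For $m\ge2$, substitute the expansion of order $m-2$ into the arguments of the $T_j$ in (6). The error is $O(\varepsilon^2\varepsilon^{m-1}\|\theta\|)$. The terms of total order at most $m$ are exactly $\theta^{(2)},\dots,\theta^{(m)}$, and the others are $O(\varepsilon^{m+1}\|\theta\|)$. This proves (7).

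**Counting.** Call the $2K$ numbers $\alpha_k,\beta_k$ the generators of index $0$. For $j\ge1$, call the $2K$ numbers $\sigma^{(j)}(\alpha_k)$ and $\beta_k\sigma^{(j+1)}(\alpha_k)$ the generators of index $j$. The vector $P\theta$ is linear in the generators of index $0$, and $T_j$ is linear in those of index $j$. In both cases the coefficients are the same for all neurons.

By induction, $\theta^{(s)}$ is a combination, with fixed vector coefficients, of monomials in the generators of degree at most $\max(s,1)$ and total index at most $s$. Indeed, if $s_1+\dots+s_j=s-j-1$, then
$$1+\sum_i\max(s_i,1)\le s\qquad\text{and}\qquad j+\sum_is_i\le s.$$

The matrix whose rows are the vectors $\sum_{s\le p}\theta^{(s)}$ thus has rank at most the number of monomials with degree and total index at most $p$. Give each generator of index $j$ the weight $x2^{-j}$, where $0<x<1$. Each such monomial has weight at least $(x/2)^p$. Their number is therefore at most
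$$
(2/x)^p\prod_{j\ge0}(1-x2^{-j})^{-2K}\le(2/x)^p(1-x)^{-4K},
$$
because $1-x2^{-j}\ge(1-x)^{2^{-j}}$. For $x=p/(p+4K)$, this is at most $(2e(1+4K/p))^p$.

Finally, take $m=p$ in (7), square, and sum over the neurons. Since $\sum\|\theta\|^2\le2B^2$, this matrix approximates $(W_l,b_l,W_{l+1}^\top)$ within $C\varepsilon^{p+1}$. $\square$

### C.2 Proof of Theorem 4.3

For real $K\times K$ matrices $G,G'$, define
$$
F_{G,G'}(\alpha,\beta)=\big(\alpha-G(\beta\odot\sigma'(\alpha)),\ \beta-G'\sigma(\alpha)\big),
$$
where $\sigma=\tanh$ acts entrywise and $\odot$ is the entrywise product.

**Lemma C.1 (Collapsed neurons are isolated).** Every real zero of $F_{G,G'}$ is isolated in $\mathbb C^{2K}$.

*Proof.* Otherwise the zero set contains a nonconstant holomorphic curve $(\alpha(t),\beta(t))$ through that point. Along it, $\beta=G'\sigma(\alpha)$, so $\alpha$ is nonconstant. Since $\sigma'=1-\sigma^2$, each $\alpha_k$ is a polynomial in $\sigma(\alpha_1),\dots,\sigma(\alpha_K)$.

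Put $y_k=2(\alpha_k(t)-\alpha_k(0))$. After relabeling, let $y_1,\dots,y_m$ be a basis of their span over $\mathbb Q$. Then $m\ge1$, and every $e^{y_k}$ is algebraic over $\mathbb F=\mathbb C(e^{y_1},\dots,e^{y_m})$.

Since $\sigma(\alpha_k)$ is a rational function of $e^{y_k}$, every $y_k$ is algebraic over $\mathbb F$ too. The field in Fact A.1 therefore has transcendence degree at most $m$, a contradiction. $\square$

**Reduction to $2K$ unknowns.** Take $q=2$ and $\varepsilon=\mathrm{TCV}_{K,l-1}^{1/2}$. Treating $\omega$ as an independent variable, put
$$
\Gamma(\omega,\theta)=\lambda^{-1}\mathbb E_i\,\Lambda_i^\top\nabla\psi(\omega_{k(i)}+D_i\theta),\qquad
\Gamma_0(\omega)=\Gamma(\omega,0)=\lambda^{-1}\sum_k\pi_k\bar\Lambda_k^\top\nabla\psi(\omega_k).
$$
Every neuron satisfies $\theta=\Gamma(\omega,\theta)$, with $\omega=(\bar\Lambda_k\theta)_k$ in the cube $\mathcal Q=[-B^2,B^2]^{2K}$.

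The map $\Gamma_0$ is real on real points and has a uniformly bounded derivative near $\mathcal Q$. So $\mathcal Q$ has a bounded complex neighborhood $\Omega$, depending only on $K,\lambda,B$, on which
$$
\|\operatorname{Im}\omega_k\|\le\tfrac12,\qquad\|\operatorname{Im}\Gamma_0(\omega)\|\le\tfrac1{8B}.
$$
For $\omega\in\Omega$, consider the map
$$\zeta\mapsto\Gamma(\omega,\Gamma_0(\omega)+\zeta)-\Gamma_0(\omega)$$
on the complex ball $\|\zeta\|\le1/(8B)$. Since $\|D_i\|_{\rm op}\le2B$, all arguments of $\nabla\psi$ are bounded and have imaginary part at most $1<\pi/2$. By (5), the supremum and the Lipschitz constant of this map are at most
$$C\,\mathbb E_i\|D_i\|_{\rm op}\le C'\varepsilon,\qquad C'=C'(K,\lambda,B).$$

For small $\varepsilon$ the map is a contraction of the ball. Its fixed point $\zeta(\omega)=O(\varepsilon)$ is holomorphic on $\Omega$, being a uniform limit of holomorphic iterates.

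An actual neuron satisfies $\|\theta-\Gamma_0(\omega)\|=O(\varepsilon)$ by the same estimate on real arguments. Hence $\theta=\Gamma_0(\omega)+\zeta(\omega)$. Distinct neurons thus give distinct zeros in $\mathcal Q$ of the holomorphic map
$$
F(\omega)=\big(\omega_k-\bar\Lambda_k(\Gamma_0(\omega)+\zeta(\omega))\big)_k=F_{G,G'}(\omega)+O(\varepsilon).
$$
Here $G_{kk'}=\pi_{k'}\,\bar z_k\cdot\bar z_{k'}/\lambda$ and $G'_{kk'}=\pi_{k'}\,\bar\delta_k\cdot\bar\delta_{k'}/\lambda$. These entries are bounded by $B^2/\lambda$.

**Counting zeros.** Set $R(K)=\nu(K)^2$, with $\nu$ from Fact A.2. Suppose no $\tau$ works. Then there is a sequence of $B$-regular stationary layers with $\varepsilon\to0$, each with more than $R(K)$ distinct neurons.

Along a subsequence, $G$ and $G'$ converge. The maps $F$ then converge uniformly on $\Omega$ to a map $F_\infty$ of the form $F_{G,G'}$. By Lemma C.1 and Fact A.2, $F_\infty$ has at most $\nu(K)$ zeros in $\mathcal Q$. Each is isolated over $\mathbb C$ and has multiplicity at most $\nu(K)$.

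Surround these zeros by small disjoint closed balls in $\Omega$, each containing no other zero. Far enough along the subsequence, $F$ has no zeros in $\mathcal Q$ outside the balls. By Fact A.3, it has at most $\nu(K)$ zeros in each ball. The layer therefore has at most $R(K)$ distinct neurons, a contradiction. $\square$
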